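\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,mathtools,amsthm,amssymb,enumitem,algorithm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\vspace{0.4em}\noindent\textbf{#1}}
\newcommand{\itparagraph}[1]{\vspace{0.4em}\noindent\textit{#1}}

\title{Semi-bandit Optimization of Dispersed Losses Beyond the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

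\begin{document}
\maketitle

\begin{abstract}
Tuning a combinatorial algorithm online often amounts to minimizing a sequence of piecewise Lipschitz losses, where one run reveals the loss on a whole set of parameters. Suppose each round splits a $d$-dimensional parameter space into $M$ such sets and the discontinuities are sufficiently dispersed. Balcan, Dick and Pegden showed that regret $\tilde O(\sqrt{dTM})$ is then achievable. Their bound charges equally for every set, however bad its parameters are.

We prove a stronger bound under the same hypotheses. Each set is discounted according to how far its parameters have ever fallen behind the leader, and a round in which all remaining contenders share a set and a loss is almost free. The bound holds for every sequence and is never worse than the earlier one, up to a constant. Against a smoothed adversary it gives regret $\tilde O(T^{1/3})$ whenever the expected cumulative loss grows quadratically around its minimizer, which may move. It gives the same rate for \emph{every} smoothed sequence after a single small random linear tilt. In both cases $M$ appears explicitly only in an additive term that is polylogarithmic in $T$, and the exponent $1/3$ is optimal even under full information.
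\end{abstract}

\section{Introduction}

\paragraph{Overview.} In online data-driven algorithm design, a learner picks a member of a parameterized algorithm family for each arriving instance. Balcan, Dick and Pegden \cite{BDP} observed that one run can often certify the loss of many parameters at once. They modeled this as semi-bandit feedback and proved a $\sqrt T$ regret bound for dispersed piecewise Lipschitz losses.

Their bound exceeds the full-information bound by a factor $\sqrt M$, where $M$ is the number of feedback sets. This number can be large: their bound on it is $O(n^8)$ for clustering $n$ points, and it can be exponential in the number of parameters. We show that both the factor $\sqrt M$ and the rate $\sqrt T$ are needed only when different feedback sets keep containing nearly tied parameters. We give a regret bound that measures these ties on each sequence, and we show that a small perturbation makes them rare.

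\paragraph{Problem Setup.} The parameter space $\cC\subset\R^d$ lies in a ball of radius $R$. In round $t\le T$ the adversary picks a loss $\ell_t:\cC\to[0,1]$ and a partition $\cP_t$ of $\cC$ into at most $M$ \emph{feedback sets}. Write $A_t(\rho)$ for the set containing $\rho$. Seeing neither choice, the learner plays $\rho_t$. It then observes $A_t(\rho_t)$ and the restriction of $\ell_t$ to that set. With $\ell_{1:t}=\ell_1+\dots+\ell_t$, the regret is
\[
\Reg_T=\sum_{t=1}^T\ell_t(\rho_t)-\inf_{\cC}\ell_{1:T}.
\]
An oblivious adversary draws its whole sequence before play, while an adaptive one may react to earlier plays. Following \cite{BDP}, the losses are \emph{$f$-point-dispersed} for the Lipschitz constant $L$ if, for all $r>0$,
\[
\E\max_{\|\rho-\rho'\|\le r}\bigl|\{t\le T:|\ell_t(\rho)-\ell_t(\rho')|>L\|\rho-\rho'\|\}\bigr|\le f(T,r).
\]
The main theorem of \cite{BDP} concerns oblivious, $f$-point-dispersed sequences for which $\cC$ contains a ball of radius $r$ around a minimizer. It states that the continuous Exp3-SET algorithm satisfies
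\begin{equation}\label{eq:old}
\E\Reg_T=O\bigl(\sqrt{dTM\log(R/r)}+f(T,r)+TLr\bigr).
\end{equation}
In this paper norms are Euclidean, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. When we quote a rate in $T$ alone, the other parameters are fixed.

\paragraph{Main Results and Techniques.}

\itparagraph{A Regret Bound for Every Sequence.} We replace $M$ by the following weighted count.

\begin{definition}\label{def:eff}
The \emph{deficit} of $\rho$ in round $t$ is the furthest it has ever been behind the leader:
\[
g_t(\rho)=\max_{0\le s<t}\bigl(\ell_{1:s}(\rho)-\inf_{\cC}\ell_{1:s}\bigr).
\]
Let $\delta_t(\rho,\rho')=|\ell_t(\rho)-\ell_t(\rho')|$ if $A_t(\rho)=A_t(\rho')$, and let $\delta_t(\rho,\rho')=1$ otherwise. The \emph{effective number of feedback sets} at scale $\Delta>0$ is
\[
M_t(\Delta)=\sum_{A\in\cP_t}\ \sup_{\rho\in A,\ \rho'\in\cC}\ \frac{\Delta\,\delta_t(\rho,\rho')^2}{\Delta+g_t(\rho)+g_t(\rho')}.
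\]
\end{definition}

We always have $M_t(\Delta)\le M$. If $\ell_t$ is constant on each feedback set, then for any $A_0\in\cP_t$,
\[
M_t(\Delta)\le2\sum_{A\ne A_0}\frac{\Delta}{\Delta+\inf_Ag_t}.
\]
Thus one set is free and the others are discounted by their deficits. In particular $M_t(\Delta)$ can be far below one, which permits regret below $\sqrt T$.

\begin{theorem}\label{thm:intro}
Let $0<r\le R/2$. There is a semi-bandit algorithm that, against every oblivious $f$-point-dispersed sequence, satisfies
\[
\E\Reg_T=O\biggl(\min\biggl\{\sqrt{dTM\log(R/r)},\ \ \Lambda+\E\inf_{\Delta>0}\Bigl(\Delta+\frac{\Lambda}{\Delta}\sum_{t=1}^TM_t(\Delta)\Bigr)\biggr\}+f(T,r)+TLr\biggr),
\]
where $\Lambda=O(d\log(R/r)+\log T)$.
\end{theorem}

The first term of the minimum gives \eqref{eq:old}. The second assumes no distribution, no gap and no stable leader. A parameter that has once fallen behind remains discounted even if it later becomes the best. The second term on its own is also achievable against adaptive adversaries and without knowing $M$ (Theorem~\ref{thm:main}).

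We do not improve the worst-case rate, and in one dimension only its logarithm could be improved. Indeed, split $[0,1]$ into $M$ equal feedback sets, and on each let the loss be one minus a tent of height $0$ or $1$. These losses are $2M$-Lipschitz and encode an $M$-armed bandit, so they force regret $\Omega(\sqrt{TM})$ for $T\ge M\ge2$ \cite{ACFS}.

\itparagraph{Tools for Obtaining Fast Rates.} Suppose the losses are $K$-Lipschitz on each feedback set, and a ball of radius $\epsilon\le\epsilon_0$ meets at most $1+K\epsilon$ sets in expectation. In Section~\ref{sec:recipe} we obtain regret
\[
\tilde O\Bigl((dK)^{2/3}(T/\mu)^{1/3}+d+\frac{dM}{\mu\epsilon_0^2}\Bigr)
\]
in two situations. In the first, the rounds are independent and the expected cumulative loss grows quadratically, at rate $\mu$, around a point that may change with time. In the second, the shape of the losses is arbitrary, but one random linear function, whose size determines $\mu$, is added to all of them. In this sense the exponent $1/2$ in \eqref{eq:old} is not generic among smoothed sequences. For $d=1$ we prove a lower bound that matches the leading term in $K$, $\mu$ and $T$, even with full information.

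\itparagraph{Comparison for Knapsack.} Consider tuning the greedy knapsack family studied in \cite{BDP} on smoothed instances with $n$ items, with losses scaled to $[0,1]$. Each method below runs the greedy algorithm once per round.
\begin{itemize}[nosep,leftmargin=*]
\item \textit{Bandit feedback} \cite{BDV}. The regret is $\tilde O(n^2T^{2/3})$.
\item \textit{Semi-bandit feedback} \cite{BDP}. The regret is $\tilde O(n\sqrt T)$.
\item \textit{Semi-bandit feedback, this paper.} The regret is always $\tilde O(n\sqrt T)$. It is $\tilde O(n^{4/3}(T/\mu)^{1/3})$ under growth or a tilt, and the learner need not know which case holds.
\end{itemize}

\paragraph{Related Work.} Online optimization of smoothed and dispersed piecewise functions was developed in \cite{CK,BDV}. Later work gave shifting regret bounds and lower bounds \cite{SBD,BKST}, and applied exact or approximate semi-bandit feedback to semi-supervised learning \cite{BS21,SJ}. On a finite net of size $N$, the model is a special case of learning with unknown, time-varying feedback graphs. There Exp3-SET has regret $O(\sqrt{TM\log N})$ \cite{Alon}, and Eldowa et al.\ \cite{Eldowa} reduce the logarithm to $1+\log(N/M)$. First-order bounds for feedback graphs \cite{ZZLM} help when the best total loss is $o(T)$, which we do not assume.

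The closest work on adaptivity is of two kinds. Gap-dependent guarantees that retain adversarial robustness are known for bandits \cite{BSl,AC,PL}, feedback graphs \cite{Rouyer} and expert advice \cite{DWZ}. They involve inverse gaps to one fixed best action. Near a smooth minimum, a net of radius $r$ has gap $O(r^2)$ and can cost order $Tr^2$, so these bounds do not give a rate below $\sqrt T$ here. Podimata and Slivkins \cite{PS} do measure adversarial instances through cumulative gaps, for Lipschitz bandits, with rates no faster than $\sqrt T$. We know of no earlier semi-bandit bound like Theorem~\ref{thm:intro}, nor of an earlier $T^{1/3}$ rate in this model.

We borrow several ideas. Individual learning rates come from multi-scale online learning \cite{BDHN,CLW}, and the price of favoring some arms was studied by Lattimore \cite{Lat}. Treating an arm's accumulated gap as a reserve appears in \cite{BSl,AC}. Implicit exploration and its moment bound are due to \cite{KNVM,Neu}. Our anchor distribution plays a role similar to the candidate action of \cite{DWZ}. The tilt argument is related to isolation lemmas \cite{BV} and to the analysis of non-convex perturbed leaders \cite{SN}. The exponent $1/3$ is that of cube-root asymptotics \cite{KP}. For i.i.d.\ losses with full information, such rates follow from Bernstein conditions \cite{KGE}.

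\section{Semi-bandit Optimization with Individual Tolerances}\label{sec:online}

The algorithm works on a finite set $\cN\subset\cC$ of size $N$. We identify each feedback set with its intersection with $\cN$ and discard empty ones. Write $\ip pz=\sum_{\rho\in\cN}p(\rho)z(\rho)$, and set
\[
\Lambda=\ln(100NT^3),\qquad C=10^5.
\]
Constants are not optimized. Algorithm~\ref{alg} has three ingredients.

First, each point has a \emph{tolerance} $h_t(\rho)$ and a learning rate $\eta_t(\rho)=\Lambda/h_t(\rho)$. The learner may lose order $h_t(\rho)$ against $\rho$ in the future. It doubles the tolerance once it has gained much more than that against $\rho$, so the future loss is paid for in advance. A common floor $H_t$ on the tolerances tracks the accumulated cost of estimation.

Second, losses are measured relative to an \emph{anchor} distribution $a_t$, supported on the points of smallest tolerance:
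\[
x_t(\rho)=\ell_t(\rho)-\ip{a_t}{\ell_t}.
\]
The learner samples from $a_t$ with constant probability. This makes a round cheap whenever the points of small tolerance share a feedback set and have similar losses.

Third, the learner must detect that a point has fallen behind, although it cannot aim its exploration at sets it has not yet seen. It uses three estimates of $x_t$. For $A\in\cP_t$, define
\begin{equation}\label{eq:gamma}
\gamma_t(A)=\max_{\rho\in A,\ \rho'\in\cN}\min\{\eta_t(\rho),\eta_t(\rho')\}\,\delta_t(\rho,\rho')^2 .
\end{equation}
If $\rho_t\sim p_t$ and $A=A_t(\rho_t)$, let, for $j\in\{-1,0,1\}$,
\begin{equation}\label{eq:est}
\hat x^j_t(\rho)=\frac{(\ell_t(\rho)+j)\ind{\rho\in A}}{p_t(A)+\gamma_t(A)}-\frac{\sum_{\rho'\in A}a_t(\rho')(\ell_t(\rho')+j)}{p_t(A)},
\qquad
c_t=\frac{\gamma_t(A)}{p_t(A)+\gamma_t(A)}.
\end{equation}
All of these are computable from the feedback. We write $\hat x^\pm_t$ for $j=\pm1$. The estimates $\hat x_t^+$ and $\hat x_t^0$ are biased downward and $\hat x_t^-$ is biased upward. The weights are driven by $\hat x^+$, while doubling is triggered by $\hat x^-$. The identity $\hat x^0_t=(\hat x^+_t+\hat x^-_t)/2$ will show that about half of any gain reported by $\hat x^-$ is real.

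\begin{algorithm}
\noindent\textbf{Input:} A finite set $\cN\subset\cC$ and the horizon $T$.
\begin{enumerate}[nosep,leftmargin=*]
\item Set $H_1=40\Lambda$. For all $\rho\in\cN$, set $h_1(\rho)=40\Lambda$ and $X_1^+(\rho)=X_1^-(\rho)=0$.
\item For $t=1,\dots,T$:
\begin{enumerate}[nosep,leftmargin=*]
\item Set $\eta_t=\Lambda/h_t$ and $q_t(\rho)=\exp\bigl(\eta_t(\rho)(Y_t-X^+_t(\rho))-\Lambda\bigr)$, where $Y_t$ is the unique real number for which $q_t$ sums to one.
\item Set $m_t=\min_{\cN}h_t$ and $F_t=\{\rho:h_t(\rho)=m_t\}$. Let $a_t$ be the distribution on $F_t$ proportional to $\exp\bigl(-\frac{\Lambda}{m_t}\sum_{s<t:\,m_s=m_t}\hat x_s^+(\rho)\bigr)$.
\item Play $\rho_t\sim p_t=\frac9{10}q_t+\frac1{10}a_t$ and compute \eqref{eq:est}.
\item Set $H_{t+1}=2H_t$ if $\sum_{s\le t:\,H_s=H_t}c_s>H_t$. Otherwise set $H_{t+1}=H_t$.
\item Say that \emph{the test fires} at $\rho$ if $X_t^-(\rho)+\hat x_t^-(\rho)-Y_t>Ch_t(\rho)$.
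\item For each $\rho$: if the test fires or $h_t(\rho)<H_{t+1}$, set $h_{t+1}(\rho)=2h_t(\rho)$ and $X^\pm_{t+1}(\rho)=Y_t$. Otherwise set $h_{t+1}(\rho)=h_t(\rho)$ and $X^\pm_{t+1}(\rho)=X^\pm_t(\rho)+\hat x^\pm_t(\rho)$.
\end{enumerate}
\end{enumerate}
\caption{Exp3-SET with Individual Tolerances}\label{alg}
\end{algorithm}

Let $M_t^{\cN}(\Delta)\le M_t(\Delta)$ be obtained by restricting $\rho$ and $\rho'$ in Definition~\ref{def:eff} to $\cN$. Deficits are still measured against all of $\cC$. Define
\[
\Gamma=\inf_{\Delta>0}\Bigl(\Delta+\frac\Lambda\Delta\sum_{t=2}^TM^{\cN}_t(\Delta)\Bigr),
\qquad
\zeta=\max_{t\le T}\bigl(\min_{\cN}\ell_{1:t}-\inf_{\cC}\ell_{1:t}\bigr).
\]

\begin{theorem}\label{thm:main}
Against any adversary, adaptive or oblivious, Algorithm~\ref{alg} satisfies
\[
\E\Reg_T=O(\Lambda+\E\Gamma+\E\zeta).
\]
\end{theorem}

Note that $\Gamma\le2\sqrt{\Lambda TM}$ always. By an \emph{$r$-net} we mean a maximal $r$-separated subset of $\cC$. For $r\le R$ it has at most $(3R/r)^d$ points. Comparing each point of $\cC$ with its nearest net point shows that $f$-point-dispersion implies
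\begin{equation}\label{eq:net}
\E\zeta\le f(T,r)+TLr.
\end{equation}
Theorem~\ref{thm:intro} follows by switching to Exp3-SET if the floor becomes large. Both proofs are in Appendix~\ref{app:online}.

Each round uses a number of arithmetic operations polynomial in $N$ and solves one monotone scalar equation. This is slower than the $O(\log T)$ update that \cite{BDP} give for one-dimensional piecewise constant losses.

\section{A Recipe for Fast Rates}\label{sec:recipe}

We now bound $\Gamma$ when the boundaries of the feedback sets are random.

\begin{definition}
Let $K>0$ and $1/K\le\epsilon_0\le\infty$. An adversary is \emph{$(K,\epsilon_0)$-smooth} if each $\ell_t$ is $K$-Lipschitz on each set of $\cP_t$ and, conditionally on the past, every closed ball of radius $\epsilon\le\epsilon_0$ meets at most $1+K\epsilon$ sets of $\cP_t$ in expectation.
\end{definition}

In this section $\cN$ is an $r$-net with $r=\min\{R,1/(KT)\}$, so $\Lambda=O(d\log(2T+RKT))$. The \emph{contenders} at level $G$ after $t$ rounds are $S_t(G)=\{\rho\in\cN:g_{t+1}(\rho)\le G\}$. Let $w_t(G)$ be the diameter of this set, or zero if it is empty. The recipe has two steps:
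\begin{enumerate}[nosep]
\item Show that the contenders usually have small diameter.
\item Use smoothness to conclude that the next partition rarely separates them.
\end{enumerate}

For Step 1 we give two sufficient conditions, each with a parameter $\mu>0$.

\itparagraph{Growth.} The adversary is oblivious, the rounds are independent, and for each $t$ there is $\rho_t^\circ\in\cC$ with
\[
\E[\ell_{1:t}(\rho)-\ell_{1:t}(\rho_t^\circ)]\ge\mu t\|\rho-\rho_t^\circ\|^2\quad\text{for all }\rho\in\cC.
\]
This covers i.i.d.\ losses whose mean grows quadratically around its minimizer. It also covers arbitrary drift when $\cC$ is compact and convex and each $\E\ell_t$ is $2\mu$-strongly convex.

\itparagraph{Tilt.} The losses are $\ell_t(\rho)=\ell_t^0(\rho)+\xi^\top\rho$, where the sequence $(\ell_t^0,\cP_t)$ is oblivious. The vector $\xi$ is drawn once, independently of that sequence, and has independent coordinates with densities at most $1/\sigma$. Here we set $\mu=\sigma/(d^{3/2}R)$. Feedback and regret refer to the tilted losses, and the learner need not know $\xi$. A bounded tilt of a smooth sequence is again smooth, with $K$ increased by at most $\sup\|\xi\|$, and an affine rescaling restores the range $[0,1]$.

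\begin{lemma}\label{lem:width}
Let the adversary be $(K,\epsilon_0)$-smooth, and set $\Delta_*=2\Lambda+4(K^2\Lambda^2T/\mu)^{1/3}$. Under either growth or tilt,
\begin{equation}\label{eq:width}
\Pr\bigl(w_t(G)>\epsilon\bigr)\le\frac{16G}{\mu t\epsilon^2}\qquad\text{for all }1\le t\le T,\ G\ge\Delta_*,\ \epsilon>0.
\end{equation}
\end{lemma}

Step 2 turns this tail bound into a regret bound.

\begin{theorem}\label{thm:fast}
Suppose a $(K,\epsilon_0)$-smooth adversary satisfies \eqref{eq:width}, as it does under growth or tilt. Then Algorithm~\ref{alg}, which does not use $\mu$, $\epsilon_0$ or $M$, satisfies
\[
\E\Reg_T=O\biggl(\Bigl(\frac{K^2\Lambda^2T}{\mu}\Bigr)^{1/3}+\Lambda+\frac{\Lambda M\log^2(2T)}{\mu\epsilon_0^2}\biggr).
\]
The last term vanishes when $\epsilon_0=\infty$.
\end{theorem}

In one dimension the leading term is optimal up to logarithms, and more feedback would not reduce it.

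\begin{theorem}\label{thm:lower}
Let $K\ge2$, $0<\mu\le1/4$ and $T\ge K^4/\mu^2$. There is a $(K,\infty)$-smooth adversary on $[-1,1]$ that satisfies the tilt condition with parameter $\mu$ and, for each value of $\xi$, the growth condition with parameter $\mu$. Against it, every learner has
\[
\E\Reg_T\ge\tfrac1{256}(K^2T/\mu)^{1/3},
\]
even if it knows $\xi$ and receives full information.
\end{theorem}

The proofs are in Appendix~\ref{app:recipe}.

\section{Applications to Online Data-driven Algorithm Design}

In the first two applications, the instances are independent, with distributions chosen by an oblivious adversary. The base loss is any $[0,1]$-valued function of the instance and the algorithm's output. We take $\cC=[0,b]$ with $b\ge1$. We call the problem \emph{$\mu$-regular} in either of two cases:
\begin{itemize}[nosep]
\item the base losses satisfy the growth condition with parameter $\mu$;
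\item a cost $\xi\rho$ is added to every base loss, where $\xi$ is drawn once, uniformly from $[0,\mu b]$, and $\mu b^2\le1$.
\end{itemize}
The second case places no condition on the shape of the base losses. After halving the losses, it is the tilt condition with parameter $\mu$.

\subsection{Greedy Knapsack}

The algorithm with parameter $\rho\in[0,b]$ packs $n$ items greedily in decreasing order of $v_i/s_i^\rho$. The sizes $s_i$ lie in $[1,W]$. The values $v_i\in[0,1]$ are independent, with densities at most $\kappa$. As shown in \cite{BDP}, one run yields a feedback interval. The boundaries between these intervals are among $\binom n2$ critical values, each with density at most $\kappa^2\ln(W)/2$. Counting the critical values in an interval shows that the adversary is $(n^2\kappa^2\ln(eW),\infty)$-smooth. Theorem~\ref{thm:fast} gives the following.

\begin{corollary}
On $\mu$-regular knapsack problems, Algorithm~\ref{alg} has expected regret $\tilde O\bigl((n\kappa)^{4/3}(T/\mu)^{1/3}\bigr)$.
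\end{corollary}

\subsection{Linkage Clustering}

Here $\rho\in[0,1]$ interpolates linearly between single and complete linkage on $n$ points. The pairwise distances lie in $[0,1]$ and are independent, with densities at most $\kappa$. By \cite{BDP}, one run again yields a feedback interval. The boundaries are among at most $n^8$ critical values, each with density at most $16\kappa^2$. So the adversary is $(32n^8\kappa^2,\infty)$-smooth.

\begin{corollary}
On $\mu$-regular linkage problems, Algorithm~\ref{alg} has expected regret $\tilde O\bigl(n^{16/3}\kappa^{4/3}(T/\mu)^{1/3}\bigr)$.
\end{corollary}

The corresponding bounds in \cite{BDP} are $\tilde O(n\sqrt T)$ and $\tilde O(n^4\sqrt T)$. For fixed $\kappa$ and $\mu$, and ignoring logarithms, the new bounds are smaller once $T\gg n^2$ and $T\gg n^8$ respectively. These are the same horizons at which the earlier bounds become nontrivial.

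\subsection{Several Parameters}

Suppose $\ell_t$ is constant on the cells of an arrangement of $n$ hyperplanes, and these cells are the feedback sets. Given the past, let the hyperplanes be independent, each meeting any ball of radius $\epsilon$ with probability at most $\kappa\epsilon$. A ball met by $k$ hyperplanes meets at most $2^k$ cells. For $\epsilon\le1/(n\kappa)$ we have $\E2^k\le(1+\kappa\epsilon)^n\le1+2n\kappa\epsilon$. Hence the adversary is $(2n\kappa,1/(n\kappa))$-smooth, with $M\le(n+1)^d$.

\begin{corollary}
Under growth, or after a tilt with $\|\xi\|\le2n\kappa$ that keeps the losses in $[0,1]$, the expected regret is
\[
\tilde O\bigl((dn\kappa)^{2/3}(T/\mu)^{1/3}+d+d\kappa^2(n+1)^{d+2}/\mu\bigr).
\]
\end{corollary}

In comparison, \eqref{eq:old} gives $\tilde O(\sqrt{d(n+1)^dT})$. The factor exponential in $d$ now multiplies only logarithms of $T$.

\section{Conclusion}

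Semi-bandit regret is controlled by how often the feedback sets and the losses distinguish parameters that have never fallen far behind. This strengthens the theorem of \cite{BDP} under its own hypotheses. For smoothed sequences with growth or a random tilt, it lowers the exponent from $1/2$ to the optimal $1/3$. We leave open the optimal dependence on $d$ in these fast rates, and whether the one-dimensional algorithm can run in polylogarithmic time per round.

\appendix

\section{Appendix for the Regret Bound (Section~\ref{sec:online})}\label{app:online}

Let $\E_t$ denote expectation over $\rho_t$ given the past and $(\ell_t,\cP_t)$. Put $\bar c_t=\E_tc_t$, $Y_0=0$ and $B=1500$.

The tolerances and the floor are nondecreasing, have the form $40\Lambda\cdot2^k$, and satisfy $h_t(\rho)\ge H_t$. In particular, $\eta_t$ and $\gamma_t$ are at most $1/40$. Since $a_t\le10p_t$,
\begin{equation}\label{eq:range}
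\hat x_t^+\ge-20,\qquad\hat x_t^-\le10.
\end{equation}

A \emph{stay} of $\rho$ is a maximal interval of rounds $(\tau,\tau']$ on which its tolerance is constant. For $t\in[\tau,\tau']$, define
\[
Z_t^j=\sum_{s=\tau+1}^t\hat x^j_s(\rho)-(Y_t-Y_\tau).
\]
Both scores equal $Y_\tau$ when the stay begins. Therefore $Z_t^\pm=X_t^\pm(\rho)+\hat x^\pm_t(\rho)-Y_t$ for $t>\tau$, and $Z_t^-$ is the statistic tested in step (e).

\subsection{Properties of the Estimates}

\begin{lemma}\label{lem:book}
For all $1\le t\le T$, we have $Y_t\ge Y_{t-1}-21$, $\eta_t\ge1/(40T)$ and $\sum_{s\le t}c_s\le3H_t$.
\end{lemma}

\begin{proof}
We prove the first two claims by induction. They hold for $t=1$, because $Ne^{-\Lambda}<1$ implies $Y_1\ge0$.

Suppose they hold through round $t$. By \eqref{eq:range}, each test statistic has grown by at most $31$ per round. A tolerance $h$ can therefore have been doubled only if $Ch<31T$, or if $h$ equaled a floor that was exceeded by a sum of at most $T$ terms $c_s\le1$. In both cases $h<T$. So $h_{t+1}\le\max\{40\Lambda,2T\}$ and $\eta_{t+1}\ge1/(40T)$.

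Now evaluate the weights of step (a) for round $t+1$ with $Y_t-20$ in place of $Y_{t+1}$. A point that was just reset has weight at most $e^{-\Lambda}$. By \eqref{eq:range}, any other point has weight at most $q_t(\rho)$. The total is at most $1+Ne^{-\Lambda}\le e^{1/(40T)}$. At $Y_t-21$ the total is therefore at most one, and $Y_{t+1}\ge Y_t-21$.

Finally, the rounds with floor $H$ contribute at most $H+1\le3H/2$ to $\sum_sc_s$. Summing over the geometric sequence of floors gives the last claim.
\end{proof}

The \emph{errors} at $\rho$ in round $t$ are the three numbers
\[
\hat x_t^+(\rho)-x_t(\rho),\qquad\hat x_t^0(\rho)-x_t(\rho),\qquad x_t(\rho)-\hat x_t^-(\rho).
\]

\begin{lemma}\label{lem:round}
In every round the following hold.
\begin{enumerate}[nosep,label=(\alph*)]
\item Each error $e_t$ at $\rho$ satisfies $\E_t\exp(\lambda e_t)\le\exp(200\lambda\bar c_t)$ for $\lambda=\eta_t(\rho)/4$.
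\item $\ip{p_t}{\eta_t(\hat x_t^+)^2}\le804c_t$.
\item $\ip{p_t}{x_t}\le\E_t[\ip{p_t}{\hat x_t^+}+2c_t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $t$, and let $A$ be the observed set. Points of $F$ have the largest learning rate, so \eqref{eq:gamma} gives
\begin{equation}\label{eq:key}
\eta(\rho)\,\delta(\rho,\rho')^2\le\min\{\gamma(A(\rho)),\gamma(A(\rho'))\}\qquad\text{for }\rho\in\cN,\ \rho'\in F.
\end{equation}
Since $p(A')+\gamma(A')\le2$ for every set $A'$ and $a\le10p$, we also have
\begin{equation}\label{eq:cost}
\gamma(A)\le2c,\qquad\sum_{A'\in\cP}a(A')\gamma(A')\le20\sum_{A'\in\cP}\frac{p(A')\gamma(A')}{p(A')+\gamma(A')}=20\bar c.
\end{equation}
Let $z$ be one of $\ell+1$, $\ell$ and $1-\ell$. Define
\[
U(\rho)=\frac{z(\rho)\ind{\rho\in A}}{p(A)+\gamma(A)},\qquad V=\frac{\sum_{\rho'\in A}a(\rho')z(\rho')}{p(A)},\qquad v=z(\rho)-\ip az.
\]
The three errors equal $U(\rho)-V-v$ for the three choices of $z$. Also $0\le V\le20$ and $\E_tV=\ip az\le2$.

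\itparagraph{Part (a), when $F\subset A(\rho)$.} Here $p(A(\rho))\ge1/10$ and
\[
U(\rho)-V\le J:=\frac{v\,\ind{\rho\in A}}{p(A(\rho))}.
\]
We have $\E_tJ=v$, $\E_tJ^2\le10v^2$ and $|\lambda J|\le1$. Hence $\E_te^{\lambda(J-v)}\le\exp(10\lambda^2v^2)$. By Jensen's inequality, \eqref{eq:key} and \eqref{eq:cost}, we have $\eta(\rho)v^2\le\gamma(A(\rho))\le20\bar c$. The exponent is thus at most $50\lambda\bar c$.

\itparagraph{Part (a), when $F\not\subset A(\rho)$.} By \eqref{eq:key}, the set $A(\rho)$ and all sets that meet $F$ have $\gamma\ge\eta(\rho)$. So $\eta(\rho)\le20\bar c$ by \eqref{eq:cost}.

As in \cite{Neu}, we use $2\lambda z(\rho)\le\gamma(A(\rho))$ and $y/(1+y)\le\ln(1+y)$ to get
\[
e^{2\lambda U(\rho)}\le1+\frac{2\lambda z(\rho)\ind{\rho\in A}}{p(A(\rho))},\qquad\text{and so}\qquad\E_te^{2\lambda U(\rho)}\le e^{2\lambda z(\rho)}.
\]
Next, $\E_tV^2\le40$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give $\E_te^{-2\lambda V}\le\exp(-2\lambda\ip az+80\lambda^2)$. By Cauchy--Schwarz, $\E_te^{\lambda(U(\rho)-V-v)}\le e^{40\lambda^2}$. This suffices, since $40\lambda=10\eta(\rho)\le200\bar c$.

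\itparagraph{Part (b).} Take $z=\ell+1$. Suppose first that $F\subset A$, so $p(A)\ge1/10$. For $\rho\in A$ we have $\hat x^+(\rho)=(x(\rho)-cz(\rho))/p(A)$, and hence
\[
\eta(\rho)\hat x^+(\rho)^2\le200\bigl(\eta(\rho)x(\rho)^2+4\eta(\rho)c^2\bigr)\le200(\gamma(A)+c)\le600c.
\]
For $\rho\notin A$ we have $\hat x^+(\rho)=-V$, and $\eta(\rho)\le\gamma(A)$ by \eqref{eq:key}. So $\eta(\rho)\hat x^+(\rho)^2\le800c$.

Suppose instead that $F\not\subset A$. Then $\eta\le\gamma(A)$ on $A$, so
\[
\ip p{\eta U^2}\le\frac{4\gamma(A)p(A)}{(p(A)+\gamma(A))^2}\le4c.
\]
If $V\ne0$, then $A$ meets $F$. In that case $\eta\le\gamma(A)$ everywhere, and $\eta V^2\le800c$. The claim follows from $(U-V)^2\le U^2+V^2$.

\itparagraph{Part (c).} If $\gamma(A)$ were deleted from the denominator in \eqref{eq:est}, then $\hat x^+$ would be unbiased for $x$. Its presence lowers $\ip p{\hat x^+}$ by $c\sum_{\rho\in A}p(\rho)(\ell(\rho)+1)/p(A)\le2c$.
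\end{proof}

\begin{lemma}\label{lem:event}
There is an event $\cE$ of probability at least $1-1/(20T)$ on which the following hold for every interval of rounds $I$.
\begin{enumerate}[nosep,label=(\alph*)]
\item $\sum_Ic_t\le2\sum_I\bar c_t+\Lambda$.
\item If $h_t(\rho)=h$ throughout $I$, then each of the three errors at $\rho$ sums over $I$ to at most $1404h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $c_t\in[0,1]$, we have $\E_te^{c_t}\le e^{2\bar c_t}$ and $\E_te^{-c_t}\le e^{-\bar c_t/2}$. Together with Lemma~\ref{lem:round}(a), this shows that the exponential of each of the sums
\[
\sum_I(c_t-2\bar c_t),\qquad\sum_I(\bar c_t/2-c_t),\qquad\sum_I\frac{\eta_t(\rho)}4(e_t-200\bar c_t)
\]
has expectation at most one. Let $\cE$ be the event that all of these sums, over all $I$, $\rho$ and error types, are at most $\Lambda$. By Markov's inequality it fails with probability at most $(3N+2)T^2e^{-\Lambda}\le1/(20T)$.

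The first sum gives (a). For (b), the second sum and Lemma~\ref{lem:book} give $\sum_I\bar c_t\le6H_{\max I}+2\Lambda\le7h$. The third then gives $\sum_Ie_t\le1400h+4h$.
\end{proof}

\subsection{Tolerances and Deficits}

Define the \emph{lead} over $\rho$ by $D_t(\rho)=\sum_{s\le t}x_s(\rho)-Y_t$, so that $D_0(\rho)=0$. The next lemma shows that a tolerance far above the floor implies a large lead, and that a large deficit forces a large tolerance.

\begin{lemma}\label{lem:lead}
On $\cE$ the following hold for every $\rho\in\cN$.
\begin{enumerate}[nosep,label=(\alph*)]
\item For a stay $(\tau,\tau']$ with tolerance $h$ and $t\in[\tau,\tau']$, we have $-Bh\le D_t(\rho)-D_\tau(\rho)\le(C+B)h$.
\item $D_t(\rho)\ge(C/4-2B)h_t(\rho)-CH_t/4$ for $1\le t\le T$.
\item $g_t(\rho)\le3Ch_t(\rho)+\zeta$ for $1\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is trivial for $t=\tau$, so let $t>\tau$. From $q_t(\rho)\le1$ we get $X_t^+(\rho)-Y_t\ge-h$, and thus $Z_t^+\ge-h-20\ge-2h$. Either $t-1=\tau$ or the test did not fire in round $t-1$, so $Z^-_{t-1}\le Ch$. Hence $Z_t^-\le Ch+31\le(C+1)h$. By Lemma~\ref{lem:event},
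\[
\max\{Z_t^+,Z_t^0\}-1404h\le D_t(\rho)-D_\tau(\rho)\le Z_t^-+1404h,
\]
which proves (a). Moreover, if the test fires in round $\tau'$, then $Z^0_{\tau'}=(Z^+_{\tau'}+Z^-_{\tau'})/2\ge(C/2-1)h$. In that case
\begin{equation}\label{eq:gain}
D_{\tau'}(\rho)-D_\tau(\rho)\ge(C/2-B)h.
\end{equation}

The tolerances of the stays begun by round $t$ sum to at most $2h_t(\rho)$. Summing (a) over these stays gives
\[
-2Bh_t(\rho)\le D_t(\rho)\le2(C+B)h_t(\rho).
\]
This proves (b) when $h_t(\rho)=H_t$. If $h_t(\rho)>H_t$, then the previous stay ended because the test fired, since any other doubling only brings a tolerance up to the floor. Using \eqref{eq:gain} for that stay, whose tolerance is $h_t(\rho)/2$, improves the lower bound by $Ch_t(\rho)/4$. This proves (b).

Finally, for $1\le s<t$,
\[
\ell_{1:s}(\rho)-\min_{\cN}\ell_{1:s}=D_s(\rho)-\min_{\cN}D_s\le2(C+B)h_s(\rho)+CH_s/4\le3Ch_t(\rho).
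\]
Part (c) follows from the definition of $\zeta$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:intro}}

For $u\in\cN$ and $T'\le T$, let
\[
\hat R_{T'}(u)=\sum_{t\le T'}\bigl(\ip{p_t}{\hat x_t^+}+2c_t-x_t(u)\bigr).
\]

\begin{lemma}\label{lem:floor}
On $\cE$, we have $\hat R_{T'}(u)\le CH_{T'}$ for all $u\in\cN$ and $1\le T'\le T$.
\end{lemma}

\begin{proof}
We treat the two components of $p_t$ separately. Both arguments use $e^{-y}\le1-y+y^2$ for $y\ge-1$, which applies to $y=\eta_t\hat x_t^+$ by \eqref{eq:range}.

\itparagraph{The Main Distribution.} The concave function
\[
\Psi_t(y)=y-\sum_{\rho}\frac1{\eta_t(\rho)}\exp\bigl(\eta_t(\rho)(y-X_t^+(\rho))-\Lambda\bigr)
\]
is maximized at $Y_t$. Put $\Phi_0=0$ and
\[
\Phi_t=Y_t-\sum_\rho\frac{q_t(\rho)}{\eta_t(\rho)}e^{-\eta_t(\rho)\hat x_t^+(\rho)}
\ \ge\ \Psi_t(Y_t)+\ip{q_t}{\hat x_t^+}-\ip{q_t}{\eta_t(\hat x_t^+)^2}.
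\]
Let $\theta_t$ be the sum of $e^{-\Lambda}/\eta_t(\rho)$ over the points that begin a stay in round $t$. Every other point contributes equally to $\Psi_t(Y_{t-1})$ and $\Phi_{t-1}$. Therefore
\[
\Psi_t(Y_t)\ge\Psi_t(Y_{t-1})\ge\Phi_{t-1}-\theta_t.
\]
The values of $1/\eta_t(\rho)$ double from stay to stay and never exceed $40T$. So $\sum_t\theta_t\le80TNe^{-\Lambda}\le1$. Telescoping and using $\Phi_{T'}\le Y_{T'}$, we obtain
\begin{equation}\label{eq:q}
\sum_{t\le T'}\ip{q_t}{\hat x_t^+}\le Y_{T'}+1+\sum_{t\le T'}\ip{q_t}{\eta_t(\hat x_t^+)^2}.
\end{equation}

\itparagraph{The Anchor.} Split the first $T'$ rounds into maximal intervals $I=(t_0,t_1]$ on which $m_t$ has a constant value $m$. On $I$ the set $F_t$ can only shrink, and $\eta_t=\Lambda/m$ on $F_t$. Fix $\rho\in F_{t_1}$, which has tolerance $m$ throughout $I$.

The unnormalized weights of step (b) initially sum to at most $N$. Round $t$ multiplies their sum by at most $\ip{a_t}{e^{-\eta_t\hat x_t^+}}$. After the last multiplicative update, the sum is at least $\exp(-\frac\Lambda m\sum_I\hat x_t^+(\rho))$. Taking logarithms and using $\ln N\le\Lambda$ gives
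\[
\sum_I\ip{a_t}{\hat x_t^+}\le\sum_I\hat x_t^+(\rho)+m+\sum_I\ip{a_t}{\eta_t(\hat x_t^+)^2}.
\]
By Lemma~\ref{lem:event}(b) and Lemma~\ref{lem:lead}(a),
\[
\sum_I\hat x_t^+(\rho)\le Y_{t_1}-Y_{t_0}+D_{t_1}(\rho)-D_{t_0}(\rho)+1404m\le Y_{t_1}-Y_{t_0}+(C+2B+1404)m.
\]
The values of $m$ over all the intervals sum to at most $2m_{T'}$. Hence
\begin{equation}\label{eq:a}
\sum_{t\le T'}\ip{a_t}{\hat x_t^+}\le Y_{T'}+2(C+3B)m_{T'}+\sum_{t\le T'}\ip{a_t}{\eta_t(\hat x_t^+)^2}.
\end{equation}

\itparagraph{Combining the Two.} Average \eqref{eq:q} and \eqref{eq:a} with weights $9/10$ and $1/10$. Lemma~\ref{lem:round}(b), followed by Lemma~\ref{lem:book} and Lemma~\ref{lem:lead}(b), gives
\begin{align*}
\hat R_{T'}(u)&\le1+806\sum_{t\le T'}c_t+\frac{C+3B}5\,m_{T'}-D_{T'}(u)\\
&\le1+2418H_{T'}+20900\,m_{T'}-22000\,h_{T'}(u)+25000H_{T'}.
\end{align*}
Since $h_{T'}(u)\ge m_{T'}$, this is at most $CH_{T'}$.
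\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the floor on $\cE$. Fix $\Delta>0$, and suppose that the floor is doubled from a value $H\ge\max\{\Delta,\zeta\}$. Let $I$ be the interval of rounds with $H_t=H$. For $t\in I$ and $\rho,\rho'\in\cN$, Lemma~\ref{lem:lead}(c) gives
\[
\Delta+g_t(\rho)+g_t(\rho')\le7C\max\{h_t(\rho),h_t(\rho')\}=\frac{7C\Lambda}{\min\{\eta_t(\rho),\eta_t(\rho')\}}.
\]
Comparing \eqref{eq:gamma} with Definition~\ref{def:eff}, we find
\[
\bar c_t\le\sum_{A\in\cP_t}\gamma_t(A)\le7C\,\frac\Lambda\Delta\,M_t^{\cN}(\Delta).
\]
The doubling rule, Lemma~\ref{lem:event}(a) and $\bar c_1\le1$ now give
\[
H<\sum_Ic_t\le\Lambda+2+14C\,\frac\Lambda\Delta\sum_{t=2}^TM_t^{\cN}(\Delta).
\]
Thus $H_T$ is at most the largest of $40\Lambda$, $2\Delta$, $2\zeta$ and twice this right-hand side. The event $\cE$ does not depend on $\Delta$, so
\begin{equation}\label{eq:H}
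H_T\le\bar H:=28C(\Lambda+\Gamma+\zeta)\qquad\text{on }\cE.
\end{equation}

Next, $\Reg_T\le\zeta+\sum_tx_t(\rho_t)-\min_{u\in\cN}\sum_tx_t(u)$. By Lemma~\ref{lem:round}(c),
\[
\E\Reg_T\le\E\zeta+\E\max_{u\in\cN}\hat R_T(u).
\]
On $\cE$ the maximum is at most $C\bar H$, by Lemma~\ref{lem:floor} and \eqref{eq:H}. It is always at most $5T$, since $\ip{p_t}{\hat x_t^+}\le2$, $c_t\le1$ and $|x_t|\le1$. So the complement of $\cE$ contributes at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $\cN$ be an $r$-net and put $H^*=\sqrt{TM\ln(2N)}=O(\sqrt{dTM\log(R/r)})$. Run Algorithm~\ref{alg} as long as $H_t\le H^*$. In any remaining rounds, run a fresh copy of Exp3-SET on $\cN$.

We use the following guarantee from \cite{Alon}. Over at most $T$ rounds with undirected feedback graphs of independence number at most $M$, suitably tuned Exp3-SET has expected regret $O(\sqrt{TM\ln N})$ against each fixed arm. Our feedback graphs are unions of at most $M$ cliques, and on them the Exp3-SET update needs only the observed clique.

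Condition on the oblivious sequence. Then $\zeta$, $\bar H$ and a minimizer $u$ of $\ell_{1:T}$ on $\cN$ are fixed. There are two cases.

If $\bar H\le H^*$, then by \eqref{eq:H} the learner coincides with Algorithm~\ref{alg} on $\cE$. Its expected regret is therefore $O(\bar H)$, by Theorem~\ref{thm:main} and $\Pr(\cE^c)\le1/T$.

If $\bar H>H^*$, let $T'\ge0$ be the number of rounds played by Algorithm~\ref{alg}. The event $\{t\le T'\}$ is determined before round $t$. By Lemma~\ref{lem:round}(c) and Lemma~\ref{lem:floor}, the expected regret against $u$ in these rounds is at most $\E\hat R_{T'}(u)\le CH^*+1$. The remaining rounds add $O(H^*)$, and passing from $u$ to $\cC$ adds at most $\zeta$.

In both cases the conditional expected regret is $O(\min\{H^*,\Lambda+\Gamma\}+\zeta)$. Take expectations over the sequence, and apply \eqref{eq:net} and $M_t^{\cN}\le M_t$.
\end{proof}

\section{Appendix for the Fast-Rate Recipe (Section~\ref{sec:recipe})}\label{app:recipe}

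\begin{proof}[Proof of Lemma~\ref{lem:width}]
Fix $t$ and $G\ge\Delta_*$.

\itparagraph{Growth.} Fix $\rho\in\cN$ and let $y=\|\rho-\rho_t^\circ\|$. We claim that each difference $\ell_s(\rho)-\ell_s(\rho_t^\circ)$ has second moment at most $2Ky$. This is trivial if $Ky\ge1$. Otherwise $y\le\epsilon_0$, so the two points are separated with probability at most $Ky$. When they are not separated, the squared difference is at most $(Ky)^2\le Ky$.

By Bernstein's inequality, with probability at least $1-e^{-\Lambda}$,
\[
g_{t+1}(\rho)\ge\ell_{1:t}(\rho)-\ell_{1:t}(\rho_t^\circ)\ge\mu ty^2-2\sqrt{tKy\Lambda}-2\Lambda.
\]
If $2\sqrt{tKy\Lambda}>\mu ty^2/2$, then $y^3<16K\Lambda/(\mu^2t)$, and so $2\sqrt{tKy\Lambda}\le4(K^2\Lambda^2t/\mu)^{1/3}$. In either case $g_{t+1}(\rho)\ge\mu ty^2/2-\Delta_*$.

Take a union bound over $\cN$. Except with probability $Ne^{-\Lambda}\le1/T$, every point of $S_t(G)$ is within distance $\sqrt{4G/(\mu t)}$ of $\rho_t^\circ$, and so $w_t(G)^2\le16G/(\mu t)$.

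We can now check \eqref{eq:width}. It is trivial if $\epsilon^2\le16G/(\mu t)$. Growth and boundedness of the losses imply $\operatorname{diam}(\cC)^2\le4/\mu$, so it is also trivial if $\epsilon^2>4/\mu$. In the remaining range, its left side is at most $1/T$ and its right side is at least $4G/t\ge1/T$.

\itparagraph{Tilt.} Condition on the untilted sequence, and define the concave function
\[
\phi(\xi)=\min_{\rho\in\cN}\bigl(\ell^0_{1:t}(\rho)/t+\xi^\top\rho\bigr).
\]
For $y>0$ and the $i$th standard basis vector $\mathbf e_i$, let
\[
Q_i=2\phi(\xi)-\phi(\xi+y\mathbf e_i)-\phi(\xi-y\mathbf e_i)\ge0.
\]
As a function of $\xi_i$, the function $\phi$ is piecewise linear, and its slope decreases by at most $2R$ in total. A kink at which the slope drops by $k$ contributes to $Q_i$ a tent of area $ky^2$. Hence $\int Q_i\,d\xi_i\le2Ry^2$ and $\E Q_i\le2Ry^2/\sigma$.

If $\rho,\rho'\in S_t(G)$, then
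\[
\phi(\xi+y\mathbf e_i)\le\phi(\xi)+G/t+y\,\mathbf e_i^\top\rho,\qquad
\phi(\xi-y\mathbf e_i)\le\phi(\xi)+G/t-y\,\mathbf e_i^\top\rho'.
\]
Adding these, and also exchanging $\rho$ and $\rho'$, gives $y|\mathbf e_i^\top(\rho-\rho')|\le2G/t+Q_i$. Therefore
\[
y\,w_t(G)\le2\sqrt d\,G/t+\sum_iQ_i.
\]
Choose $y=4\sqrt d\,G/(t\epsilon)$. By Markov's inequality,
\[
\Pr(w_t(G)>\epsilon)\le\Pr\Bigl(\sum_iQ_i>\frac{y\epsilon}2\Bigr)\le\frac{4dRy}{\sigma\epsilon}=\frac{16G}{\mu t\epsilon^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By Theorem~\ref{thm:main}, it suffices to bound $\E\zeta$ and $\E\Gamma$.

\itparagraph{Discretization.} For $\rho\in\cN$, let $J(\rho)$ count the rounds in which the ball of radius $r$ around $\rho$ meets more than one feedback set. Each round does so with conditional probability at most $Kr\le1/T$. Hence $\E e^{J(\rho)}\le e^2$, and Jensen's inequality gives $\E\max_{\cN}J\le\ln N+2$. Since $\zeta\le\max_{\cN}J+TKr$, we get $\E\zeta=O(\Lambda)$.

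\itparagraph{Effective Number of Sets.} Take $\Delta=\Delta_*\ge1$. Let $G$ range over the values $2^k\Delta$ with $0\le k\le\lceil\log_2T\rceil$, and fix $1\le t<T$. Deficits are at most $T$, so every pair $\rho,\rho'\in\cN$ lies in $S_t(G)$ for some smallest such $G$. For that value, $\Delta+g_{t+1}(\rho)+g_{t+1}(\rho')\ge G/2$. It follows that
\[
\frac{M^{\cN}_{t+1}(\Delta)}\Delta\le\sum_G\frac{2V_t(G)}G,
\qquad\text{where}\quad
V_t(G)=\sum_{A\in\cP_{t+1}}\ \max_{\rho\in A\cap S_t(G),\ \rho'\in S_t(G)}\delta_{t+1}(\rho,\rho')^2
\]
and empty maxima are zero.

If $S_t(G)$ meets $k\ge2$ feedback sets, then $V_t(G)\le k\le2(k-1)$. If it meets at most one, then $V_t(G)\le\min\{1,Kw_t(G)\}^2\le Kw_t(G)$. In all cases $V_t(G)\le M$. The set $S_t(G)$ is determined before round $t+1$ and lies in a ball of radius $w_t(G)$. Smoothness therefore gives
\[
\E V_t(G)\le3K\,\E w_t(G)+M\Pr(w_t(G)>\epsilon_0).
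\]
Integrating \eqref{eq:width} yields $\E w_t(G)\le8\sqrt{G/(\mu t)}$. Summing over $G$, we get
\[
\E\frac{M^{\cN}_{t+1}(\Delta)}\Delta=O\Bigl(\frac K{\sqrt{\mu t\Delta}}+\frac{M\log(2T)}{\mu t\epsilon_0^2}\Bigr).
\]
Summing over $t$ then gives
\[
\E\Gamma\le\Delta+O\Bigl(\Lambda K\sqrt{\frac T{\mu\Delta}}+\frac{\Lambda M\log^2(2T)}{\mu\epsilon_0^2}\Bigr).
\]
Since $\Delta^3\ge K^2\Lambda^2T/\mu$, the first term in parentheses is at most $\Delta$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Independently in each round, cut $[-1,1]$ into feedback sets by a uniformly shifted grid of spacing $2/K$. Let $b_t$ equal an independent fair bit on each set. Draw $\xi$ uniformly from $[-\mu/2,\mu/2]$, and put
\[
\ell_t(\rho)=\tfrac14+\tfrac14b_t(\rho)+\mu\rho^2+\xi\rho.
\]
These losses lie in $[0,1]$ and are $1$-Lipschitz on each feedback set. An interval of radius $\epsilon$ contains $K\epsilon$ grid points in expectation, so the adversary is $(K,\infty)$-smooth. The tilt condition holds with $\sigma=\mu$ and $d=R=1$.

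Now fix $\xi$, and let $\rho^\circ=-\xi/(2\mu)\in[-1/4,1/4]$. Then $\E[\ell_t(\rho)-\ell_t(\rho^\circ)]=\mu(\rho-\rho^\circ)^2$, which gives the growth condition. Since $\rho_t$ is independent of $b_t$, every learner has expected total loss at least $\E\ell_{1:T}(\rho^\circ)$.

Set $Q=(K^2T/\mu)^{1/3}$ and $y=\frac1{16}(K/(\mu^2T))^{1/3}$. The assumptions give $Q\ge16$ and $y\le1/(16K)$. Compare the learner with the better of $\rho^\circ$ and $\rho^\circ+y$:
\[
\E\Reg_T\ge\E\max\{0,\ Z/4-\mu Ty^2\},\qquad Z=\sum_{t=1}^T\bigl(b_t(\rho^\circ)-b_t(\rho^\circ+y)\bigr).
\]
The summands of $Z$ are independent and symmetric, take values in $\{-1,0,1\}$, and are nonzero with probability $Ky/4$. So $v:=\E Z^2=TKy/4=Q^2/64\ge1$, and $\E Z^4\le v+3v^2\le4v^2$. H\"older's inequality gives
\[
\E|Z|\ge\frac{v^{3/2}}{(\E Z^4)^{1/2}}\ge\frac{\sqrt v}2=\frac Q{16}.
\]
By symmetry, $\E\max\{0,Z/4\}\ge Q/128$. Since $\mu Ty^2=Q/256$, the expected regret is at least $Q/256$.
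\end{proof}

\end{document}
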